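# Nonparametric Graphical Models Can Be Learned from Glauber Dynamics at a Near-Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Without parametric or smoothness assumptions, no fixed number of independent samples suffices to recover a conditional-independence graph. We show that one trajectory of Glauber dynamics does suffice, and we determine how long it must be. We consider arbitrary distributions on $\mathbb R^p$ whose graph has maximum degree $d$ and whose edges have strength at least $\kappa$, measured by a rank-based analogue of partial correlation. Up to a factor polylogarithmic in $1/\kappa$, and for $d\le p^{0.99}$, the minimax number of updates per node is $d^2\kappa^{-4}\log p$ from a stationary start and $d^3\kappa^{-4}\log p$ from an arbitrary start. Both upper bounds are attained in polynomial time by algorithms that only compare successive values of the same coordinate. They require no density, no moments, no bound on the interaction order and no mixing. The analysis combines a forward–backward martingale identity for turning points with an extrapolation of update patterns to zero duration.

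## 1 Introduction

Graphical model selection asks which pairs of variables remain dependent after conditioning on all the others. For Gaussian and Ising models, the problem can be solved with a number of samples logarithmic in the dimension. For general continuous distributions, even a single edge is out of reach. Shah and Peters [20] proved that a conditional independence test that is valid for all absolutely continuous distributions has no power against any alternative. The obstacle is that the conditioning variables never take the same value twice.

In this paper the data are a trajectory of Glauber dynamics, also called the random-scan Gibbs sampler, in which one coordinate at a time is redrawn from its conditional law. Bresler, Gamarnik and Shah [4] introduced this observation model for structure learning. To our knowledge, all existing guarantees for it concern discrete spin systems or Gaussians. This leaves a basic question open: can the graph of an *arbitrary* distribution be learned from its dynamics, and at what cost?

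We answer this question up to a factor polylogarithmic in $1/\kappa$. Let $\delta$ be the failure probability. The table gives the number of updates per node, with universal constants omitted.

| Data | Necessary | Sufficient, in polynomial time |
|---|---|---|
| Independent samples | no finite number suffices | – |
| Trajectory, stationary start | $d^2\kappa^{-4}\log\frac{p}{d\delta}$ | $d^2\kappa^{-4}\log^4\frac1\kappa\,\log\frac p\delta$ |
| Trajectory, arbitrary start | $d^3\kappa^{-4}\log\frac{p}{d\delta}$ | $d^3\kappa^{-4}\log^6\frac1\kappa\,\log\frac p\delta$ |

The first algorithm rests on a simple fact. Three successive values of an isolated node are monotone with probability $1/3$. In a stationary Gibbs sampler, this probability exceeds $1/3$ by exactly the mean squared change in the conditional rank of the middle value during its lifetime. If only node $j$ is updated during that lifetime, the excess measures the effect of $j$.

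Two difficulties remain. Unknown neighbors are also updated in the meantime, and without mixing, time averages need not approach expectations. We handle the first by extrapolation and the second by a pathwise identity.

Our contributions are the following.

- We define an edge strength for arbitrary distributions. We give a meta algorithm, ZEX (Zero-duration EXtrapolation), that removes the effect of intervening updates without searching for neighborhoods.
- We develop TP-ZEX for a stationary start. It uses one bit per update, namely whether the coordinate moved up or down. It also yields a conditional independence test that is valid for every distribution.
- We develop MX-ZEX, which works from every initial state. Even for Gaussians, it improves the polynomial-time mixing-free bound of [21] from $\kappa^{-5}$ to $\kappa^{-4}\log^6(1/\kappa)$.
- We prove the three lower bounds in the table. In particular, an arbitrary start costs an extra factor of $d$, and the Gaussian rate $\kappa^{-2}$ cannot be attained nonparametrically.

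**Paper organization.** Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 presents ZEX, and Sections 5 and 6 give its two instantiations. Section 7 states the lower bounds, and Section 8 discusses limitations. Full proofs appear in the appendices.

## 2 Related Work

**Nonparametric conditional independence.** With independent samples, uniform guarantees require restrictions such as smoothness [19] or a Gaussian copula [16]. Azadkia and Chatterjee [1] give a rank-based coefficient of conditional dependence whose estimator is consistent without such restrictions, although by [20] it cannot converge uniformly. See [13] for recent work on nonparametric graph selection. The conditional randomization test [5] avoids smoothness by assuming that the statistician can sample from the relevant conditional law. Our learner is passive and knows none of the conditional laws.

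**Discrete models from dynamics.** Following [4], Ising models were studied in [6, 9]. Gaitonde, Moitra and Mossel [8] treat binary Markov random fields with bounded higher-order interactions. They use repeated updates of $i$ around an update of $j$ to estimate a squared change in a conditional probability. Their statistic is the closest predecessor of the one in Section 6.

**Gaussian models from dynamics.** This line of work began with [24]. Let $\rho$ be the smallest absolute partial correlation on an edge. Shen, Wu, Majid and Moitra [21] give a mixing-free polynomial-time algorithm with $O(d^3\rho^{-5}\log(p/\delta))$ updates per node. Tirukkonda and Dasarathy [23] obtain the optimal exponent $\rho^{-2}$ in time $p^{O(d)}$. Both papers use the pattern $i,i,j,i$, in which the first draw is overwritten before $j$ can read it. We use this property in Section 6. As in [23], we read patterns along the updates of a subset of the nodes.

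**Classical tools.** Counting monotone triples is Bienaymé's turning-point test [2]. Lehmann [14] used comparisons to estimate squared distances between distribution functions. Forward–backward martingale decompositions are due to Lyons and Zheng [17]; see [18] for Markov chains. Our extrapolation combines a factorial moment expansion [3] with a higher-order kernel [25]. The idea of concealing information in the fine digits of a real variable, which our lower bounds use, underlies [20].

## 3 Setup and Notation

**Notation.** We write $[p]=\{1,\dots,p\}$, $x_S$ for a subvector, and $x_{-i}=x_{[p]\setminus\{i\}}$. The letters $c$ and $C$ denote positive universal constants.

### 3.1 Nonparametric Graphical Models

A *model* consists of a Borel probability measure $\pi$ on $\mathbb R^p$, a graph $([p],\mathcal E)$ with neighborhoods $S_i$, and kernels $\pi_i(\cdot\mid x)$. The kernel $\pi_i$ is a version of the conditional law of $X_i$ given $X_{-i}$, and it depends only on $x_{S_i}$. To *refresh* node $i$ is to replace $x_i$ by a draw from $\pi_i(\cdot\mid x)$. States lie in a Borel set $\Omega$ of full measure that refreshes do not leave, such as $\mathbb R^p$ or a finite support.

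To break ties, we attach an independent uniform tag to every initial or refreshed value and compare values lexicographically. The learner can generate the tags itself. From now on, values and states include their tags. Let $F_i(y\mid x)$ be the probability that a fresh draw from $\pi_i(\cdot\mid x)$ is smaller than $y$. If $Y$ is such a draw, then $F_i(Y\mid x)$ is uniform on $[0,1]$. The *conditional rank* of node $i$ is
$$U_i(x):=F_i(x_i\mid x).$$

**Definition 1 (Edge strength).** Starting from $x$, refresh $i$ to obtain $X'$, and then refresh $j$ to obtain $X''$. Set
$$\omega_{ij}(x):=\mathbb E\big[(U_i(X'')-U_i(X'))^2\big].$$

This quantity is unchanged by strictly increasing transformations of the coordinates. The next proposition, proved in Appendix A, shows that it plays the role of a squared partial correlation.

**Proposition 1.**

(a) If $\{i,j\}\notin\mathcal E$, then $\omega_{ij}\equiv0$.

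(b) If $X_i$ and $X_j$ are conditionally independent given the other coordinates, then $\mathbb E_\pi\omega_{ij}=0$. The converse holds if $\pi$ has a positive density with respect to a product measure.

(c) If $\pi=\mathcal N(0,\Theta^{-1})$ with its usual kernels, and $\rho_{ij}^2=\Theta_{ij}^2/(\Theta_{ii}\Theta_{jj})$, then $\omega_{ij}(x)\ge\rho_{ij}^2/600$ for every $x$.

### 3.2 Glauber Dynamics

Each node has an independent Poisson clock of rate one and is refreshed when its clock rings. We write $X^t$ for the state at time $t$ and $X^{t-}$ for its left limit. The learner sees the states and the rings. A horizon $T$ corresponds to about $T$ updates per node. A learner who is given the discrete-time chain can insert the exponential waiting times itself. For a function $\varphi$ of the state, put
$$\langle\varphi\rangle_T:=\frac1T\int_0^T\varphi(X^t)\,dt .$$

### 3.3 Structure Learning Problem

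**Model class.** For $\kappa\in(0,1/2]$, let $\mathcal M(p,d,\kappa)$ contain all models of maximum degree at most $d$ such that
$$\omega_{ij}(x)+\omega_{ji}(x)\ge\kappa^2\qquad\text{for all }\{i,j\}\in\mathcal E,\ x\in\Omega .$$
By Proposition 1(b), the edges of such a model are exactly its conditionally dependent pairs. Our algorithms will need this inequality only on average along the observed trajectory.

**Recovery horizons.** Let $T^\star_{\rm st}$ be the infimum of the horizons at which some estimator outputs $\mathcal E$ with probability at least $1-\delta$, for every model in $\mathcal M(p,d,\kappa)$, when $X^0\sim\pi$. Define $T^\star_{\rm any}$ in the same way, with success required from every initial state in $\Omega$. Estimators may be randomized and may know $p,d,\kappa,\delta$.

## 4 A Meta Algorithm: ZEX

Fix $i\ne j$ and a *pattern* $\sigma\in\{iji,\ iiji,\ ijii\}$. Let $q\in\{1,2\}$ be its length minus two. List the updates of $i$ and $j$ in time order, ignoring all other nodes. A *$\sigma$-block* is a run of consecutive entries of this list that spells $\sigma$. Its *duration* $L$ is the time between its first and last updates. Blocks may overlap.

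**Definition 2 (Local score).** A local score $Z\in[0,1]$ is a fixed measurable function of the values that the nodes in $\{i\}\cup S_i$ hold just after each $i$-update of a block. Its *isolated mean* $\varphi(x)$ is the expectation of $Z$ when the updates in $\sigma$, and no others, are applied to $x$.

We want to estimate $\langle\varphi\rangle_T$ to accuracy $\varepsilon\in(0,1/2]$. Other nodes interfere with a block of duration $L$ with probability $O(dL)$. Keeping only blocks with $L\le\varepsilon/d$ would control this bias, but would discard too much data. We instead keep all blocks of duration at most $h:=1/(8d)$ and cancel the bias with signed weights.

Let $m$ be the least nonnegative integer with $7(m+1)^32^{-m}\le\varepsilon$, so that $m=O(\log(1/\varepsilon))$. With $P_l^{(q,0)}$ denoting the Jacobi polynomials, define
$$K(s):=\sum_{l=0}^m(2l+q+1)\binom{l+q}{q}P_l^{(q,0)}(1-2s),\qquad W(L):=\frac{q!\,e^{2L}}{h^{q+1}}\,K(L/h)\,\mathbf 1\{L\le h\}.$$
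The extrapolated average at accuracy $\varepsilon$ is
$$\widehat\varphi:=\frac1T\sum_{\sigma\text{-blocks starting in }[0,T]}W(L)\,Z .\tag{1}$$
It involves only the trajectory on $[0,T+h]$. Its variance is governed by
$$w:=3K(0)h^{-(q+1)}\le C\,d^{\,q+1}\log^{2q+2}(1/\varepsilon).$$

**Proposition 2 (Extrapolation).** For every model of maximum degree at most $d$, every initial distribution and every local score,
$$\mathbb P\big(|\widehat\varphi-\langle\varphi\rangle_T|>\varepsilon\big)\le9\exp(-c\,\varepsilon^2T/w).$$

The proof is in Appendix B. The expected score is a power series in $L$ whose $n$th coefficient is at most $(4d)^n$, because only connected sequences of intervening updates contribute. On $[0,h]$ it is therefore within $2^{-m}$ of a polynomial of degree $m$. The kernel $K$ evaluates that polynomial at zero.

**Algorithm 1 (ZEX).**

1. Set $\varepsilon=\kappa^2/5$.
2. For every ordered pair $(i,j)$, compute $\widehat\omega_{ij}$ by (3) or by (5) below.
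3. Output the pairs with $\widehat\omega_{ij}+\widehat\omega_{ji}>\kappa^2/2$.

The property required of the estimates is
$$\max_{i\ne j}\big|\widehat\omega_{ij}-\langle\omega_{ij}\rangle_T\big|\le\varepsilon .\tag{2}$$
Under (2), a non-edge has $\widehat\omega_{ij}+\widehat\omega_{ji}\le2\kappa^2/5$. A pair with $\langle\omega_{ij}+\omega_{ji}\rangle_T\ge\kappa^2$ has $\widehat\omega_{ij}+\widehat\omega_{ji}\ge3\kappa^2/5$. Hence (2) implies exact recovery on $\mathcal M(p,d,\kappa)$. One pass through the data for each $i$ suffices, so $N$ updates are processed in $O((p+m)N+p^2)$ arithmetic operations.

## 5 TP-ZEX

### 5.1 The Turning-Point Statistic

Let $t_1<t_2<\cdots$ be the update times of $i$. Let $y_n$ be the value drawn at $t_n$, and let $y_0$ be the initial value. Define
$$Y_n:=\mathbf 1\{y_n\text{ lies between }y_{n-1}\text{ and }y_{n+1}\}-\tfrac13,\qquad \Delta_n:=F_i(y_n\mid X^{t_{n+1}})-F_i(y_n\mid X^{t_n}).$$
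For an $iji$-block starting at $t_n$, the quantity $\Delta_n^2$ is a local score with isolated mean $\omega_{ij}$. The learner cannot compute it, since $F_i$ is unknown. The next lemma allows us to use the observable $Y_n$ in its place.

**Lemma 3.** Let $X^0\sim\pi$. Let $c_1,c_2,\dots$ be functions of the clocks, only finitely many of them nonzero. For every $z>0$,
$$\mathbb P\Big(\Big|\sum_nc_n(Y_n-\Delta_n^2)\Big|>z\ \Big|\ \text{clocks}\Big)\le8\exp\Big(-\frac{z^2}{32\sum_nc_n^2}\Big).$$

The proof, in Appendix C, splits $Y_n-\Delta_n^2$ into four terms. Two are martingale differences in forward time, and two are martingale differences in reversed time. This is why no mixing assumption appears.

TP-ZEX (for turning points) is Algorithm 1 with
$$\widehat\omega_{ij}:=\frac1T\sum_{n:\ t_n\le T\text{ starts an }iji\text{-block}}W(t_{n+1}-t_n)\,Y_n,\tag{3}$$
where $W$ is taken at accuracy $\varepsilon/2$.

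### 5.2 Finite-Sample Guarantee for TP-ZEX

**Theorem 1.** Consider any model of maximum degree at most $d$, started from $X^0\sim\pi$, and let $\varepsilon,\delta\in(0,1/2]$. If
$$T\ge C\,\frac{d^2}{\varepsilon^2}\log^4\frac1\varepsilon\,\log\frac p\delta,$$
then the estimates (3) satisfy (2) with probability at least $1-\delta$. Consequently,
$$T^\star_{\rm st}\le C\,d^2\kappa^{-4}\log^4(1/\kappa)\log(p/\delta).$$

Taking $d=p-1$ removes the only assumption on $\pi$. The following corollary is the kind of statement that [20] rules out for independent samples.

**Corollary 1.** Fix $\delta\in(0,1/2]$. Given a stationary trajectory, there is a test of the conditional independence of $X_i$ and $X_j$ given the other coordinates that has level $\delta$ for every $\pi$ and every horizon. Its power tends to one as $T\to\infty$ under every alternative that has a positive density with respect to a product measure.

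Both results are proved in Appendix C.

**Remark 1 (Warm starts and average strengths).** If the law of $X^0$ is at most $B\pi$, then Theorem 1 holds with $\log(p/\delta)$ replaced by $\log(Bp/\delta)$.

If the sampler has spectral gap $\gamma$, then $\mathbb P_\pi(|\langle\varphi\rangle_T-\mathbb E_\pi\varphi|>\varepsilon)\le2e^{-c\gamma T\varepsilon^2}$ for every $\varphi$ with values in $[0,1]$, by [15]. In that case it suffices that every edge satisfy $\mathbb E_\pi(\omega_{ij}+\omega_{ji})\ge2\kappa^2$. The horizon increases by an additive $O(\gamma^{-1}\kappa^{-4}\log(p/\delta))$.

## 6 MX-ZEX

### 6.1 The Maximum Statistic

From an arbitrary start, time reversal is unavailable. We replace it with one additional update of $i$. Define two observable local scores:

- For an $iiji$-block, $Z_1$ indicates that the second of the three values drawn for $i$ is the largest.
- For an $ijii$-block, $Z_2$ indicates that the first of the three values drawn for $i$ is the largest.

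**Lemma 4.** The isolated means of these scores satisfy, for every $x$,
$$\omega_{ij}(x)=\tfrac13-2\varphi_1(x)+\varphi_2(x).\tag{4}$$

The identity expands the square in Definition 1; see Appendix C. MX-ZEX (for maxima) is Algorithm 1 with
$$\widehat\omega_{ij}:=\tfrac13-2\widehat\varphi_1+\widehat\varphi_2,\tag{5}$$
where both averages (1) are taken at accuracy $\varepsilon/3$.

### 6.2 Finite-Sample Guarantee for MX-ZEX

**Theorem 2.** Consider any model of maximum degree at most $d$, started from any state, and let $\varepsilon,\delta\in(0,1/2]$. If
$$T\ge C\,\frac{d^3}{\varepsilon^2}\log^6\frac1\varepsilon\,\log\frac p\delta,$$
then the estimates (5) satisfy (2) with probability at least $1-\delta$. Consequently,
$$T^\star_{\rm any}\le C\,d^3\kappa^{-4}\log^6(1/\kappa)\log(p/\delta).$$

**Remark 2 (Gaussian models).** By Proposition 1(c), Gaussian models whose edges have absolute partial correlation at least $\rho$ are recovered in polynomial time at horizon $O(d^3\rho^{-4}\log^6(2/\rho)\log(p/\delta))$. The same holds after unknown strictly increasing transformations of the coordinates.

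## 7 Lower Bounds

**Theorem 3.** There is a universal $\kappa_0>0$ such that the following hold for $2\le d<p$, $\kappa\le\kappa_0$ and $\delta\le1/100$.

(a) For every $n$, every estimator based on $n$ independent samples has worst-case error probability at least $1/2$ over $\mathcal M(p,d,\kappa)$.

(b) $T^\star_{\rm st}\ge c\,d^2\kappa^{-4}\log\frac p{d\delta}$.

(c) $T^\star_{\rm any}\ge c\,d^3\kappa^{-4}\log\frac p{d\delta}$.

We prove the theorem in Appendix D and outline the argument here. A real value can carry hidden components that influence other nodes but that no learner can decode. We use such components to give node $i$ a hidden bias of order $\kappa$, which is redrawn whenever one of $d-1$ helper nodes is updated. The question is whether an update of $j$ redraws it too.

Evidence arises only when $i,j,i$ occur between two helper updates. This happens at rate $O(d^{-2})$. Since the sign of the bias is hidden, each occurrence carries only $O(\kappa^4)$ information.

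For part (c), we start the chain far from equilibrium, where it can behave irreversibly for as long as we wish. We then arrange that four updates are needed before any evidence appears.

## 8 Discussion

Theorems 1–3 determine the polynomial dependence of both minimax horizons on $d$ and $\kappa$. They also determine the logarithmic dependence on $p$ when $d\le p^{0.99}$. A gap of $\log^4(1/\kappa)$ or $\log^6(1/\kappa)$ remains. It comes from the extrapolation kernel, and we do not know whether it is necessary.

The choice of edge strength matters. Applying the encoding of Appendix D.1 to two correlated hidden bits gives an edge with constant mutual information that cannot be detected at a prescribed horizon. A uniform guarantee therefore cannot be stated in terms of mutual information alone.

Our algorithms take $d$ and $\kappa$ as inputs. They also observe every clock ring, which is automatic for atomless conditional laws but is an assumption for discrete ones. We leave the removal of these requirements open.

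# Appendices

## A Proof of Proposition 1

(a) If $j\notin S_i$, refreshing $j$ changes neither $x_i$ nor $F_i(\cdot\mid x)$.

(b) When $x\sim\pi$, both $X'$ and $X''$ have law $\pi$. Hence $\mathbb E_\pi\omega_{ij}$ does not depend on the version of $\pi_i$. Under conditional independence some version ignores $x_j$, and so $\mathbb E_\pi\omega_{ij}=0$.

Conversely, suppose that $\pi$ is equivalent to a product measure $\bigotimes_v\nu_v$, tags included, and that $\mathbb E_\pi\omega_{ij}=0$. The law of $(X',X''_j)$ is equivalent to $(\bigotimes_v\nu_v)\otimes\nu_j$. Consider the conditional laws $P,Q$ of node $i$ under two values of node $j$, with the other nodes fixed. For almost every such choice, $P$ and $Q$ are equivalent to $\nu_i$, and their distribution functions agree $\nu_i$-almost everywhere. Thus, for every $y$,
$$F_Q(y)\le Q\{z:F_P(z)\le F_P(y)\}=Q\{z:F_Q(z)\le F_P(y)\}=F_P(y).$$
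By symmetry, $P=Q$. This is conditional independence.

(c) Let $\Phi$ be the standard normal distribution function. Then $U_i(x)=\Phi(\zeta(x))$, where $\zeta(x)=(\Theta x)_i/\sqrt{\Theta_{ii}}$. The variable $\zeta(X')$ is standard normal, so $|\zeta(X')|\le1$ with probability at least $0.68$.

Given $X'$, the variable $\zeta(X'')$ is Gaussian with variance $\rho_{ij}^2\le1$. It differs from $\zeta(X')$ by at least $|\rho_{ij}|/2$ with probability at least $1-1/\sqrt{2\pi}>0.6$. On both events, $U_i$ changes by at least $\Phi'(3/2)|\rho_{ij}|/2\ge0.0645|\rho_{ij}|$. Finally, $0.68\cdot0.6\cdot0.0645^2>1/600$. ∎

## B Proof of Proposition 2

### B.1 The kernel

The polynomials $J_l(s)=P_l^{(q,0)}(1-2s)$ are orthogonal for the weight $s^q$ on $[0,1]$. By [22, (4.1.1), (4.3.3) and Theorem 7.32.1],
$$\int_0^1J_l(s)^2s^q\,ds=\frac1{2l+q+1},\qquad\max_{[0,1]}|J_l|=J_l(0)=\binom{l+q}q .$$
Therefore $\int_0^1K(s)f(s)s^q\,ds=f(0)$ for every polynomial $f$ of degree at most $m$. Moreover,
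$$\max_{[0,1]}|K|=\int_0^1K(s)^2s^q\,ds=K(0)\le3(m+1)^{2q+2}.$$
This gives the stated bound on $w$. Since $q!\,e^{2h}\le3$, it also gives
$$|W|\le w,\qquad\int_0^hW(L)^2\,\frac{L^q}{q!}e^{-2L}\,dL\le w.\tag{6}$$

### B.2 Bias

Let $t_n$ be the $n$th update time of $i$. Let $\mathcal F_n$ be generated by $t_n$ and the process on $[0,t_n)$. Set $\xi_n=W(L)Z$ if a $\sigma$-block starts at $t_n$, and $\xi_n=0$ otherwise.

**Lemma 5.** We have $|\xi_n|\le w$, $\ \mathbb E[\xi_n^2\mid\mathcal F_n]\le w$, and $\big|\mathbb E[\xi_n\mid\mathcal F_n]-\varphi(X^{t_n-})\big|\le\varepsilon/4$.

*Proof.* Condition on $\mathcal F_n$ and write $x=X^{t_n-}$. The clocks after $t_n$ are fresh. Consider the event that the next $q+1$ rings of $i$ and $j$ complete $\sigma$, at times
$$t_n+Lu_1<\dots<t_n+Lu_q<t_n+L .$$
It has density $L^qe^{-2L}$ in $(L,u)$, and $u$ ranges over a simplex of volume $1/q!$. The first two claims now follow from (6).

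Rescale the block to $[0,1]$. The rings of the other nodes form a Poisson process of intensity $L$ on $E=([p]\setminus\{i,j\})\times[0,1]$. For a finite set $\eta\subset E$, let $G_u(\eta)\in[0,1]$ be the expected score when the updates in $\sigma$ and $\eta$ are applied to $x$ in time order. In particular, $G_u(\emptyset)=\varphi(x)$. The expected score given $(L,u)$ is
$$\psi_u(L)=e^{-(p-2)L}\sum_{r\ge0}\frac{L^r}{r!}\int_{E^r}G_u(\{z_1,\dots,z_r\})\,dz=\sum_{r\ge0}a_rL^r .$$
Multiplying the two entire series gives
$$a_r=\frac1{r!}\int_{E^r}\ \sum_{I\subseteq[r]}(-1)^{r-|I|}\,G_u(\{z_l:l\in I\})\,dz .\tag{7}$$

Order the $r$ points from latest to earliest, and let $k_1,\dots,k_r$ be their nodes. Suppose that for some $l$,
$$k_l\notin S_i\cup S_j\cup S_{k_1}\cup\dots\cup S_{k_{l-1}}.$$
Then the value written at the $l$th point is read neither by a later update nor by the score. This remains true when other points are removed. Inserting the $l$th point therefore never changes $G_u$, and the alternating sum in (7) vanishes.

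At most $\prod_{l=1}^r\big((l+1)d\big)=(r+1)!\,d^r$ node sequences remain. The factor $1/r!$ in (7) is accounted for by ordering the points. The ordered times have volume $1/r!$, and the alternating sum is at most $2^r$ in absolute value. Hence
$$|a_r|\le(r+1)(2d)^r\le(4d)^r .$$
On $[0,h]$, the function $\psi_u$ is thus within $2^{-m}$ of its Taylor polynomial of degree $m$, whose constant term is $\varphi(x)$. The same holds for the average $\psi$ of $\psi_u$ over the simplex.

By the definition of $W$,
$$\mathbb E[\xi_n\mid\mathcal F_n]=\int_0^1K(s)\,\psi(hs)\,s^q\,ds .$$
By the reproducing property and Cauchy–Schwarz, this differs from $\varphi(x)$ by at most
$$2^{-m}\sqrt{K(0)}\le\sqrt3\,(m+1)^32^{-m}\le\varepsilon/4 .\qquad∎$$

### B.3 Concentration

With probability at least $1-e^{-T/3}$, node $i$ is updated at most $2T$ times in $[0,T]$. On this event, Lemma 5 gives
$$T\,|\widehat\varphi-\langle\varphi\rangle_T|\le\Big|\sum_{n\le2T}D_n\Big|+\frac{\varepsilon T}2+|M_T|,$$
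where
$$D_n=\mathbf 1\{t_n\le T\}\big(\xi_n-\mathbb E[\xi_n\mid\mathcal F_n]\big),\qquad M_T=\sum_{t_n\le T}\varphi(X^{t_n-})-\int_0^T\varphi(X^t)\,dt .$$

The variable $\xi_n$ is determined by time $t_{n+2}$, so it is $\mathcal F_{n+3}$-measurable. Each residue class of $n$ modulo $3$ therefore gives a martingale difference sequence $D_n$. Its terms are bounded by $2w$, and its conditional variances sum to at most $2Tw$.

Freedman's inequality [7] states that a martingale with increments bounded by $b$ and total conditional variance at most $v$ deviates by $z$ with probability at most $2\exp(-z^2/(2v+2bz/3))$. Taking $z=\varepsilon T/12$ in each class gives
$$\mathbb P\Big(\Big|\sum_{n\le 2T}D_n\Big|>\frac{\varepsilon T}4\Big)\le6\exp\Big(-\frac{\varepsilon^2T}{864w}\Big).$$

Next, $M_T$ is the integral of a predictable $[0,1]$-valued process against a compensated Poisson process. The exponential supermartingale of such an integral [11] gives
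$$\mathbb E\exp\Big(\lambda M_T-\int_0^T\big(e^{\lambda\varphi(X^t)}-1-\lambda\varphi(X^t)\big)dt\Big)\le1 .$$
Hence $\mathbb Ee^{\lambda M_T}\le e^{\lambda^2T}$ for $|\lambda|\le1$, and $\mathbb P(|M_T|>\varepsilon T/4)\le2e^{-\varepsilon^2T/64}$. Since $w\ge1$, adding the three failure probabilities proves the proposition. ∎

## C Proofs for TP-ZEX and MX-ZEX

**Proof of Lemma 3.** For each $n$, abbreviate
$$U=F_i(y_n\mid X^{t_n}),\quad V=F_i(y_n\mid X^{t_{n+1}}),\quad\alpha=\mathbf 1\{y_{n-1}<y_n\},\quad\beta=\mathbf 1\{y_{n+1}<y_n\}.$$
Then $Y_n=\alpha+\beta-2\alpha\beta-\frac13$ and $\Delta_n=V-U$. Expanding both sides verifies that
$$Y_n-\Delta_n^2=\underbrace{(1-2\alpha)(\beta-V)}_{\rm I}+\underbrace{U(1-U)-\tfrac16}_{\rm II}+\underbrace{(1-2V)(\alpha-U)}_{\rm III}+\underbrace{V(1-V)-\tfrac16}_{\rm IV}.$$
Each term is bounded by one in absolute value. We condition on the clocks throughout, and use that refreshing $i$ does not change $\pi_i(\cdot\mid x)$.

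*Forward terms.* Given the states before $t_{n+1}$, both $\alpha$ and $V$ are known, and $\beta$ has mean $V$. Given the states before $t_n$, the variable $U$ is uniform, so $U(1-U)$ has mean $1/6$. Term I is determined at time $t_{n+1}$, and term II at time $t_n$. Each therefore forms a martingale difference sequence as $n$ increases.

*Backward terms.* If $X\sim\pi$ and $X'$ is obtained by refreshing one node, then $(X,X')$ is exchangeable. Hence any finite stretch of the stationary chain, read backwards, is a Gibbs sampler with the reversed schedule.

Given the states from $t_n$ onward, $U$ and $V$ are known, and $y_{n-1}$ has law $\pi_i(\cdot\mid X^{t_n})$. So $\alpha$ has mean $U$. Given the states from $t_{n+1}$ onward, $y_n$ has law $\pi_i(\cdot\mid X^{t_{n+1}})$. So $V$ is uniform. Terms III and IV are determined once the updates at $t_n$ and $t_{n+1}$, respectively, have been undone. Each therefore forms a martingale difference sequence as $n$ decreases.

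By the Azuma–Hoeffding inequality, each of the four weighted sums exceeds $z/4$ in absolute value with probability at most $2\exp(-z^2/(32\sum_n c_n^2))$. ∎

**Proof of Theorem 1.** Fix $(i,j)$, and let
$$c_n=W(t_{n+1}-t_n)\,\mathbf 1\{j\text{ is updated exactly once in }(t_n,t_{n+1})\}.$$
Proposition 2, applied to the score $\Delta_n^2$, shows that $T^{-1}\sum_{t_n\le T}c_n\Delta_n^2$ is within $\varepsilon/2$ of $\langle\omega_{ij}\rangle_T$, except with probability $9e^{-c\varepsilon^2T/w}$.

The $c_n$ are i.i.d., and (6) gives $c_n^2\le w^2$ and $\mathbb Ec_n^2\le w$. By the multiplicative Chernoff bound, $\sum_{n\le2T}c_n^2\le4wT$ except with probability $e^{-2T/(3w)}$. Node $i$ has at most $2T$ updates in $[0,T]$ except with probability $e^{-T/3}$.

On these two clock events, apply Lemma 3 with weights $c_n\mathbf 1\{t_n\le T\}$. Replacing $\Delta_n^2$ by $Y_n$ then changes the average by at most $\varepsilon/2$, except with probability $8e^{-\varepsilon^2T/(512w)}$.

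Here $w\le Cd^2\log^4(1/\varepsilon)$, so a union bound over ordered pairs proves (2). Taking $\varepsilon=\kappa^2/5$ bounds $T^\star_{\rm st}$. ∎

**Proof of Corollary 1.** Use Theorem 1 with $d=p-1$, accuracy $T^{-1/3}$ and failure probability $\min\{\delta,1/T\}$. Its hypotheses hold for all large $T$. When they hold, reject if $\widehat\omega_{ij}>T^{-1/3}$. Otherwise accept.

Under the null, Proposition 1(b) and stationarity give $\langle\omega_{ij}\rangle_T=0$ almost surely. The level is therefore at most $\delta$.

Now consider an alternative with a positive density. An invariant function $f\in L^2(\pi)$ satisfies $\sum_v\mathbb E\operatorname{Var}(f\mid X_{-v})=0$. Since $\pi$ is equivalent to a product measure, $f$ is almost surely constant. The ergodic theorem [12] gives $\langle\omega_{ij}\rangle_T\to\mathbb E_\pi\omega_{ij}$, and this limit is positive by Proposition 1(b). The power therefore tends to one. ∎

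**Proof of Lemma 4.** In Definition 1, write $U=U_i(X')$ and $V=U_i(X'')$. Since $U$ is uniform,
$$\omega_{ij}(x)=\tfrac13-2\,\mathbb E[UV]+\mathbb E[V^2].$$

In the isolated pattern $iiji$, the second and third updates produce $(X',X'')$. The first draw has law $\pi_i(\cdot\mid x)$. It is independent of all later states, because it is overwritten before being read. The last draw has conditional law $\pi_i(\cdot\mid X'')$. Given $(X',X'')$, these two draws fall below $X'_i$ independently, with probabilities $U$ and $V$. Hence $\varphi_1(x)=\mathbb E[UV]$.

In the isolated pattern $ijii$, the first two updates produce $(X',X'')$. The last two draws are conditionally independent with law $\pi_i(\cdot\mid X'')$. Hence $\varphi_2(x)=\mathbb E[V^2]$. ∎

**Proof of Theorem 2.** Apply Proposition 2 to $Z_1$ and $Z_2$ with $q=2$ and accuracy $\varepsilon/3$. Then $w\le Cd^3\log^6(1/\varepsilon)$. By (4),
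$$|\widehat\omega_{ij}-\langle\omega_{ij}\rangle_T|\le\tfrac{2\varepsilon}3+\tfrac\varepsilon3$$
except with probability $18e^{-c\varepsilon^2T/w}$. A union bound proves (2), and taking $\varepsilon=\kappa^2/5$ bounds $T^\star_{\rm any}$. ∎

## D Proof of Theorem 3

We first reduce to finite models with hidden components. We then construct the hard instances and bound the information in their trajectories.

### D.1 Hiding components in real values

A *latent model* is a model in which node $v$ takes values $(s_v,z_v)\in\{\pm1\}\times\mathcal Z$, where $\mathcal Z$ is finite and $\Omega$ is the support. The *visible data* are the bits $s_v$ and, for a trajectory, the clocks. Let $\mu_k(x)$ be the conditional mean of $s_k$ given $x_{-k}$. Define the *visible strength*
$$\omega^\circ_{kl}(x):=\tfrac1{12}\,\mathbb E\big[(\mu_k(X'')-\mu_k(X'))^2\big],$$
where $X'$ and $X''$ arise from $x$ by refreshing $k$ and then $l$.

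**Lemma 6.** Consider finitely many latent models with a common alphabet and maximum degree at most $d$. Suppose that $\omega^\circ_{kl}+\omega^\circ_{lk}>\kappa^2$ on every edge and at every state. Fix one of the three observation models in Theorem 3, with a fixed sample size or horizon. If some estimator succeeds with probability at least $1-\delta$ on $\mathcal M(p,d,\kappa)$, then for every $\delta'>\delta$, some estimator based on visible data succeeds with probability at least $1-\delta'$ on each of the latent models.

*Proof.* Give each node an additional independent component $n_v$, uniform on $[M]$. For a deterministic start, set $n_v=1$ initially. Let $D=M|\mathcal Z|$, and draw independent uniformly random bijections $\tau_v:\mathcal Z\times[M]\to[D]$. Encode the state of $v$ injectively as the real number
$$s_v+\xi_v,\qquad\xi_v:=\tau_v(z_v,n_v)/D .$$
This defines a random model on $\mathbb R^p$ with the same graph. All limits below are as $M\to\infty$.

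*The encoded model lies in the class with probability $1-o(1)$.* We use Hoeffding's inequality for sampling without replacement [10] and a union bound over the $D$ thresholds. With probability $1-o(1)$, for every $v$ and $z$, the empirical distribution function of $\{\tau_v(z,n)/D\}_{n\in[M]}$ is uniformly within $M^{-1/3}$ of the uniform one. On this event, uniformly in the state,
$$U_k=\begin{cases}\xi_k(1-\mu_k)/2+o(1),&s_k=-1,\\ 1-(1-\xi_k)(1+\mu_k)/2+o(1),&s_k=+1.\end{cases}$$
The freshly drawn $n_k$ is independent of the latent states. Given these states, both $\xi_k^2$ and $(1-\xi_k)^2$ therefore have mean $\frac13+o(1)$. It follows that $\omega_{kl}=\omega^\circ_{kl}+o(1)$ uniformly, which proves the claim.

*The offsets $\xi_v$ reveal nothing.* Condition on the latent data, which contain finitely many draws. With probability $1-o(1)$, the numbers $n_v$ drawn at each node are distinct. In that case, averaging over $\tau_v$, the offsets are a uniform sample without replacement from $[D]/D$. The encoded data are thus within $o(1)$ in total variation of the visible data with i.i.d. uniform offsets added.

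An estimator with visible data can add such offsets itself and run the given estimator. It succeeds with probability at least $1-\delta-o(1)$. ∎

### D.2 The hard instances

Put $\theta=8\kappa$, and take $\kappa_0$ small enough that $\theta\le1/2$. A *gadget* has two nodes $i,j$ and a set $H$ of $d-1$ helpers. Under hypothesis 1 its graph is complete. Under hypothesis 0 only the edge $\{i,j\}$ is missing.

The law of a gadget is the product of two layers. Given the clocks, the layers evolve independently. The bit $s_j$ is an independent fair bit, and unused hidden components are constant.

**First layer.** This layer is the same under both hypotheses. It consists of the visible bits $(s_k)_{k\in H}$ and hidden bits $b_i,b_j\in\{\pm1\}$, with weight
$$\exp\Big\{(2b_i+b_j)\prod_{k\in H}s_k\Big\}.$$
Let $k\in H$, and let $l\neq k$ be any node of the gadget. Refreshing $l$ flips its bit in this layer with probability at least $1/(1+e^6)$. A flip changes $\mu_k$ by at least $\tanh3-\tanh1$. So $\omega^\circ_{kl}$ is bounded below by a universal constant. For small $\kappa_0$, every edge other than $\{i,j\}$ therefore meets the condition of Lemma 6.

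**Second layer for parts (a) and (b).** This layer consists of $a:=s_i$ and hidden bits $(u_v)_{v\in H\cup\{j\}}$. Its weight is $1+\theta af$, where
$$f=\prod_{k\in H}u_k\ \text{ under hypothesis 0},\qquad f=u_j\prod_{k\in H}u_k\ \text{ under hypothesis 1}.$$
We have $\mu_i=\theta f$. Under hypothesis 1, refreshing $j$ flips $f$ with probability at least $1/4$. Hence $\omega^\circ_{ij}\ge\theta^2/12>\kappa^2$.

**Second layer for part (c).** Fix a large integer $R$. A *history* is a word $\mathsf w$ over the nodes of the gadget, of length at most $R$, with no two equal consecutive letters. Node $v$ stores, as a hidden component, the longest prefix of $\mathsf w$ that ends in $v$, or the empty word if there is none. Only configurations that arise in this way have positive weight. Each determines $\mathsf w$ as its longest stored word.

Call $\mathsf w$ *active* if it has length $R$, or if its longest helper-free suffix contains $iji$. The layer consists of the history, the bit $a:=s_i$, and a hidden bit $u$ at node $j$. Under hypothesis 1 its weight is
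$$\Lambda^{|\mathsf w|}\big(1+\theta\,a\,u\,\mathbf 1\{\mathsf w\text{ is active}\}\big),$$
where $\Lambda$ is large. Under hypothesis 0, the history is always empty, and $a,u$ are independent fair bits. Both chains start from the empty history, with all bits in both layers equal to $+1$.

Consider a refresh of $v$ under hypothesis 1. Let $\mathsf w^*$ be $\mathsf w$ with its last letter removed if that letter is $v$. Then $\mathsf w^*$ is the longest word stored at the other nodes. The histories compatible with those nodes are exactly $\mathsf w^*$ and, if its length permits, $\mathsf w^*v$.

As $\Lambda\to\infty$, the refresh therefore moves to the longest compatible history, which we denote by $\mathsf w\circ v$. Thus $\mathsf w\circ v=\mathsf wv$, unless $\mathsf w$ ends in $v$ or has length $R$, in which case $\mathsf w\circ v=\mathsf w$. If $v\in\{i,j\}$, its bit is then drawn using the new history.

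In this limit, $\mu_i=\theta u\,\mathbf 1\{\mathsf w\circ i\text{ is active}\}$. For every $\mathsf w$, the history $\mathsf w\circ i\circ j\circ i$ is active. Hence $\mu_i(X'')$ takes each of the values $\pm\theta$ with conditional probability at least $1/4$ given $X'$. One of these values is at distance at least $\theta$ from $\mu_i(X')$. So
$$\omega^\circ_{ij}\ge\theta^2/48=\tfrac43\kappa^2$$
at every state in the limit. Since there are finitely many states, $\omega^\circ_{ij}>\kappa^2$ for all sufficiently large $\Lambda$.

For fixed $T$, letting $\Lambda\to\infty$ and then $R\to\infty$ makes the law of the visible trajectory converge in total variation. In the limiting process every refresh applies $\circ$, and there is no cap on the length. Bayes error probabilities are continuous in total variation, so it suffices to analyze this process.

### D.3 Information in one gadget

Let $P_0$ and $P_1$ be the laws of the visible trajectory of one gadget on $[0,T]$. Set $q=1$ for the stationary construction and $q=2$ for the limiting construction of part (c).

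**Lemma 7.** $\mathrm{KL}(P_0\|P_1)\le C\theta^4(1+dT)\,d^{-(q+2)}$.

*Proof.* Condition on the clocks. The first layer and $s_j$ contribute nothing, so we consider only the successive values of $a$. Cut time into *epochs* at the helper updates. Let $n$ be the number of updates of $i$ or $j$ in an epoch. We compute the conditional density of the values of $a$ drawn in the epoch, given all earlier values, relative to fair bits. Define
$$\Gamma(a_1,\dots,a_r):=\frac12\sum_{f=\pm1}\prod_{l=1}^r(1+\theta fa_l)=(1-\theta^2)^{r/2}\cosh\Big(\operatorname{artanh}(\theta)\sum_la_l\Big).$$
Then $\Gamma(a_1)=1$. For $\theta\le1/2$, the inequality $\log\cosh z\le z^2/2$ gives $|\log\Gamma|\le\theta^2r^2$.

*Case $q=1$.* At the start of an epoch, given the visible past, $f$ has law $(1+\theta fa)/2$, where $a$ is the current value. This follows from the helper update, or from stationarity at time zero. Under hypothesis 0, $f$ stays fixed during the epoch. Under hypothesis 1, every update of $j$ redraws $f$ by the same rule.

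A run of draws $a_1,\dots,a_r$ that share one draw of $f$, and that follow the value $a_0$, has density $\Gamma(a_0,a_1,\dots,a_r)$. The two hypotheses therefore give the same density unless an update of $j$ lies between two updates of $i$. In particular, they agree when $n\le2$.

*Case $q=2$.* Under hypothesis 0 the density is one. Under hypothesis 1, the history is inactive at the start of an epoch. It becomes active at the first update of $i$ that completes the subsequence $i,j,i$. All earlier draws in the epoch are independent fair bits, including the latest draw of $u$.

The first active run of $i$-updates thus has density $\Gamma(a_1,\dots,a_r)$. Each later run follows an active update of $j$ and has density $\Gamma(a_0,a_1,\dots,a_r)$. If $n\le3$, there is at most one active draw, so the density is one.

*Both cases.* The conditional densities agree when $n\le q+1$. Otherwise, each is a product of factors $\Gamma$ with at most $2n$ arguments in total. Their log-ratio $\ell$ is then bounded in absolute value by $\lambda=8\theta^2n^2$. Hoeffding's lemma gives
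$$1=\mathbb E_0e^{-\ell}\le\exp(-\mathbb E_0\ell+\lambda^2/2).$$
So an epoch contributes at most $32\theta^4n^4\mathbf 1\{n\ge q+2\}$ to the chain rule for relative entropy. Extending the last epoch beyond $T$ only increases this bound.

The expected number of epochs that start in $[0,T]$ is $1+(d-1)T$. In a full epoch, independently of the past, $\mathbb P(n\ge r)=(2/(d+1))^r$. Since $2/(d+1)\le2/3$,
$$\mathbb E\big[n^4\mathbf 1\{n\ge q+2\}\big]\le Cd^{-(q+2)}.$$
Summing over epochs proves the lemma. ∎

### D.4 Completing the proof

Use $g=\lfloor p/(d+1)\rfloor\ge p/(3d)$ disjoint gadgets, and leave the remaining nodes isolated. Choose the hypothesis of each gadget independently and uniformly. Recovering the graph requires identifying all $g$ hypotheses. By Lemma 6, an estimator with error at most $\delta$ on $\mathcal M(p,d,\kappa)$ forces the Bayes success probability from visible data to be at least $1-\delta$.

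*Part (a).* Since $H\ne\emptyset$, under either stationary law the bit $a$ is fair and independent of the other visible bits. Independent visible samples therefore have the same law under both hypotheses. The Bayes success probability is $2^{-g}\le1/2$.

*Parts (b) and (c).* The Bretagnolle–Huber inequality [25, Lemma 2.6] states that $\int\min(dP_0,dP_1)\ge\frac12e^{-\mathrm{KL}(P_0\|P_1)}$. The Bayes error for one gadget is thus at least $\frac14e^{-\mathrm{KL}(P_0\|P_1)}$. The gadgets are independent, so
$$e^{-2\delta}\le1-\delta\le\exp\Big(-\frac g4e^{-\mathrm{KL}(P_0\|P_1)}\Big).$$
Since $p/(d\delta)\ge100$, Lemma 7 now yields
$$C\theta^4(1+dT)\,d^{-(q+2)}\ \ge\ \log\frac g{8\delta}\ \ge\ \frac14\log\frac p{d\delta}\ \ge\ 1 .$$
Choose $\kappa_0$ so that $C\theta^4\le1/2$. Then
$$T\ge c\,d^{\,q+1}\kappa^{-4}\log\frac p{d\delta}.$$
Taking $q=1$ proves (b), and taking $q=2$ proves (c). ∎
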